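# A SHORT CONVERGENCE PROOF FOR A DERIVATIVE-FREE CONJUGATE GRADIENT METHOD FOR MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the global convergence theorem of Gao, Li, Cao, Yang and Bai for their derivative-free conjugate gradient method. The mapping $F:\mathbb R^n\to\mathbb R^n$ is assumed to be continuous and monotone and to have a zero. Their Lipschitz assumption is not needed. The three search directions of the method are written through one rank-one matrix, which would tend to zero at any accumulation point that is not a solution. This observation replaces the uniform estimates for the direction and the steplength. In the third direction we correct a misprinted exponent, as the original descent calculation requires. An example shows that the theorem is false for that direction without the correction.

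**Keywords.** Monotone equations; derivative-free method; conjugate gradient method; hyperplane projection; global convergence.

**AMS subject classifications.** 65H10; 65K05; 90C56.

## 1. Introduction

Monotone equations arise from variational inequalities, signal recovery and the optimality conditions of convex problems. We consider the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and $(F(x)-F(y))^{\mathrm T}(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

Solodov and Svaiter [1] solved (1.1) by projecting each iterate onto a hyperplane that separates it from the solutions. Zhang and Zhou [2] used this projection with spectral gradient directions, and Fang [3] used it with RMIL conjugate gradient directions. Gao, Li, Cao, Yang and Bai [4] introduced three further directions of RMIL type. Their main result [4, Theorem 3.1] states that, if $F$ is also Lipschitz continuous and has a zero, then $\liminf_{k\to\infty}\|F(x_k)\|=0$ and the iterates $x_k$ converge to a zero of $F$.

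The proof in [4] uses four lemmas: sufficient descent, the projection inequality of [1], a uniform upper bound for the directions, and an explicit lower bound for the steplengths. For the proof of the last one it refers to [3]. Shorter arguments are known for related methods. Jin, Wang and Deng [5, Theorem 4.1] and Hamiss, Alshahrani and Syed [6, Theorem 1] avoid the steplength bound. They show that the steplengths would tend to zero, extract convergent subsequences of the iterates and of the directions, and take limits at the last rejected trial step. These arguments still need a bound for the directions beforehand. For the present method, that bound is derived in [4] from Lipschitz continuity.

Our proof uses an idea from unconstrained optimization. Powell [7] observed that the Polak–Ribière direction returns towards steepest descent after a short step. Gilbert and Nocedal [8] formalized this as their Property $(*)$, and Zhang, Zhou and Li [9] used the same effect to bound their directions. In a projection method, the distance between consecutive iterates tends to zero automatically. We can therefore compute the limit of the directions without first bounding them. The simplifications are as follows.

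- One rank-one matrix describes all three directions, and one completed square proves their descent.
- At an accumulation point $x^*$ with $F(x^*)\ne0$, the directions would converge to $-F(x^*)$. This removes both uniform bounds, the second subsequence, the rejected trial step and the Lipschitz assumption.

Both statements refer to the third direction with the correction in Remark 2.1.

Section 2 describes the algorithm and proves sufficient descent. Section 3 proves global convergence. Section 4, which is not used in the proof, shows that the correction is necessary.

## 2. Algorithm

We first recall the method of [4]. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$. Fix $\gamma\in(0,1)$ and $t\ge0$, which includes the range $t\in(0,1)$ of [4]. For $k\ge1$, put

$$c_k=\|d_{k-1}\|^2+t\,|d_{k-1}^{\mathrm T}y_{k-1}|,\qquad \beta_k=\frac{F_k^{\mathrm T}y_{k-1}}{c_k}.$$

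The number $c_k$ is written $d_{k-1}^{\mathrm T}w_{k-1}$ in [4]. The first direction is $d_0=-F_0$. For $k\ge1$, the direction $d_k$ is any one of

$$d_k^{i}=-\theta_k^{i}F_k+\beta_kd_{k-1}\quad(i=1,2),\qquad d_k^3=-F_k+\beta_kd_{k-1}-\theta_k^3y_{k-1}, \tag{2.1}$$

where

$$\theta_k^1=1+\frac{(F_k^{\mathrm T}y_{k-1})^2\|d_{k-1}\|^2}{4\gamma c_k^2\|F_k\|^2},\qquad
\theta_k^2=1+\frac{(F_k^{\mathrm T}d_{k-1})^2\|y_{k-1}\|^2}{4\gamma c_k^2\|F_k\|^2},\qquad
\theta_k^3=\frac{(F_k^{\mathrm T}y_{k-1})\|d_{k-1}\|^2}{4\gamma c_k^2}.$$

**Remark 2.1.** Formula (2.5) of [4] prints $\theta_k^3$ with the factor $F_k^{\mathrm T}y_{k-1}$ squared. However, the expression for $F_k^{\mathrm T}d_k^3$ obtained in the proof of [4, Lemma 2.1] is the one given by the unsquared factor. We therefore use the formula above. The printed version is treated in Section 4.

Given $s,\sigma>0$ and $\rho\in(0,1)$, let $S=\{s,\rho s,\rho^2s,\dots\}$ and

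$$\varphi(x,d,\alpha)=-F(x+\alpha d)^{\mathrm T}d-\sigma\alpha\|F(x+\alpha d)\|\,\|d\|^2 .$$

The function $\varphi$ is continuous, and $\varphi(x,d,0)=-F(x)^{\mathrm T}d$. The line search and the projection are

$$\alpha_k=\max\{\alpha\in S:\varphi(x_k,d_k,\alpha)\ge0\},\qquad z_k=x_k+\alpha_kd_k, \tag{2.2}$$

$$x_{k+1}=x_k-\frac{F(z_k)^{\mathrm T}(x_k-z_k)}{\|F(z_k)\|^2}F(z_k). \tag{2.3}$$

**Algorithm 2.1.**

*Step 0: Choose $x_0\in\mathbb R^n$ and the parameters $\gamma,t,s,\sigma,\rho$. Set $k=0$.*

*Step 1: Stop if $F_k=0$. Otherwise form $d_k$, using (2.1) when $k\ge1$.*

*Step 2: Find $\alpha_k$ and $z_k$ from (2.2). Stop if $F(z_k)=0$.*

*Step 3: Find $x_{k+1}$ from (2.3), increase $k$ by one and return to Step 1.*

We omit the tolerance and the iteration limit of [4], which only truncate the sequence.

To treat the three directions together, define for $k\ge1$ the matrix

$$A_k=\frac{d_{k-1}y_{k-1}^{\mathrm T}}{c_k},\qquad\text{so that}\qquad \|A_k\|=\frac{\|d_{k-1}\|\,\|y_{k-1}\|}{c_k}\le\frac{\|y_{k-1}\|}{\|d_{k-1}\|}. \tag{2.4}$$

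We have $A_kF_k=\beta_kd_{k-1}$, $A_k^{\mathrm T}F_k=(F_k^{\mathrm T}d_{k-1})y_{k-1}/c_k$ and $A_k^{\mathrm T}A_kF_k=4\gamma\theta_k^3y_{k-1}$. Thus (2.1) reads

$$d_k=-F_k+A_kF_k-\frac{r_k}{4\gamma},\qquad
r_k=\begin{cases}
\|A_kF_k\|^2F_k/\|F_k\|^2 & \text{for } d_k^1,\\
\|A_k^{\mathrm T}F_k\|^2F_k/\|F_k\|^2 & \text{for } d_k^2,\\
A_k^{\mathrm T}A_kF_k & \text{for } d_k^3.
\end{cases} \tag{2.5}$$

The next lemma is the descent estimate of [4], which is of the type used by Hager and Zhang [10].

**Lemma 2.1.** *Let $\delta=1-\gamma$. Each direction formed in Step 1 satisfies*

$$-F_k^{\mathrm T}d_k\ge\delta\|F_k\|^2,\qquad\text{and hence}\qquad\|d_k\|\ge\delta\|F_k\|>0. \tag{2.6}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, let $v=A_k^{\mathrm T}F_k$ for the second direction and $v=A_kF_k$ for the other two. Then $F_k^{\mathrm T}A_kF_k=F_k^{\mathrm T}v$ and $F_k^{\mathrm T}r_k=\|v\|^2$. By (2.5),

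$$-F_k^{\mathrm T}d_k=\|F_k\|^2-F_k^{\mathrm T}v+\frac{\|v\|^2}{4\gamma}=\delta\|F_k\|^2+\frac{\|v-2\gamma F_k\|^2}{4\gamma}.$$

The second assertion follows from the Cauchy–Schwarz inequality. □

By induction, the algorithm is well defined. Indeed, $\varphi(x_k,d_k,0)>0$, so every sufficiently small $\alpha\in S$ passes the test in (2.2). Also $d_k\ne0$, so $c_{k+1}>0$.

## 3. Convergence analysis

We work under the following assumption.

**Assumption 3.1.** *The mapping $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, and (1.1) has a solution.*

The following projection inequality is due to Solodov and Svaiter [1]. We include its proof.

**Lemma 3.1.** *Let Assumption 3.1 hold, let $F(u)=0$, and put $h_k=\|x_{k+1}-x_k\|$. Each completed iteration of Algorithm 2.1 satisfies*

$$h_k\ge\sigma\alpha_k^2\|d_k\|^2, \tag{3.1}$$

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-h_k^2. \tag{3.2}$$

*Proof.* Let $e=F(z_k)/\|F(z_k)\|$. By (2.2),

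$$e^{\mathrm T}(x_k-z_k)=-\alpha_ke^{\mathrm T}d_k\ge\sigma\alpha_k^2\|d_k\|^2.$$

By (2.3), the left side equals $h_k$ and $x_{k+1}=x_k-h_ke$. This proves (3.1). Monotonicity gives $e^{\mathrm T}(z_k-u)\ge0$, so $e^{\mathrm T}(x_k-u)\ge h_k$. Therefore

$$\|x_{k+1}-u\|^2=\|x_k-u\|^2-2h_ke^{\mathrm T}(x_k-u)+h_k^2\le\|x_k-u\|^2-h_k^2.\qquad\square$$

**Theorem 3.1.** *Let Assumption 3.1 hold. Then Algorithm 2.1, with any of the directions (2.1), either stops at a solution of (1.1) or generates a sequence $\{x_k\}$ converging to a point $x^*$ with $F(x^*)=0$. In the latter case, $\lim_{k\to\infty}\|F_k\|=0$.*

*Proof.* Suppose the algorithm does not stop. By (3.2), $\{x_k\}$ is bounded and $\sum_k h_k^2<\infty$, so $h_k\to0$. Choose a point $x^*$ and an infinite set $K$ of positive integers such that $x_k\to x^*$ along $K$. Put $g=F(x^*)$, and suppose that $g\ne0$.

Since $h_{k-1}\to0$, we also have $x_{k-1}\to x^*$ along $K$. Thus both $F_k$ and $F_{k-1}$ tend to $g$ along $K$. By (2.4) and (2.6),

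$$\|A_k\|\le\frac{\|F_k-F_{k-1}\|}{\delta\|F_{k-1}\|}\longrightarrow0\qquad(k\in K).$$

It follows from (2.5) that $d_k\to-g$ along $K$.

Since $\varphi(x^*,-g,0)=\|g\|^2>0$, we can fix $a\in S$ with $\varphi(x^*,-g,a)>0$. For all large $k\in K$, continuity gives $\varphi(x_k,d_k,a)>0$, and hence $\alpha_k\ge a$. Then (3.1) yields

$$h_k\ge\sigma a^2\|d_k\|^2\longrightarrow\sigma a^2\|g\|^2>0\qquad(k\in K),$$

which contradicts $h_k\to0$.

Hence $F(x^*)=0$. By (3.2) with $u=x^*$, the sequence $\|x_k-x^*\|$ is nonincreasing. It tends to zero along $K$, so $x_k\to x^*$ and $F_k\to0$. □

**Remark 3.1.** Theorem 3.1 contains [4, Theorem 3.1], read as in Remark 2.1, for every starting point and all parameters allowed there. It also shows that a run with a positive tolerance on $\|F_k\|$ ends after finitely many iterations. The proof bypasses the explicit constants of [4, Lemmas 3.2 and 3.3] and does not reproduce them.

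## 4. An example

In this section we consider the third direction as printed in [4], that is, with $\theta_k^3$ replaced by

$$\widehat\theta_k^{\,3}=(F_k^{\mathrm T}y_{k-1})\,\theta_k^3. \tag{4.1}$$

This multiplies $r_k$ in (2.5) by $F_k^{\mathrm T}y_{k-1}$, which tends to zero along $K$ in the proof of Theorem 3.1. That proof therefore applies to every run of the printed method that satisfies (2.6) for some $\delta>0$, as [4, Lemma 2.1] asserts all runs do. However, (2.6) can fail for (4.1). So can convergence to a solution, even when every line search succeeds.

**Example 4.1.** *Let $n=1$, $s=1$, $t=\frac12$, $\gamma=\frac14$, $\sigma=\frac1{20}$ and $x_0=0$. There is a monotone, Lipschitz continuous $F$ with a zero for which the third direction with (4.1) generates an infinite sequence with $F_k>2$ for all $k$.*

*Proof.* Put $\lambda_k=10^{1-k}$ and $x_{k+1}=x_k-\lambda_k$, so that $x_k$ decreases to $\bar x=-100/9$. We choose values

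$$f_0=10,\qquad f_{k+1}=f_k-p_k\lambda_k,\qquad p_k\in(0,2),$$

for $F(x_k)$ in such a way that $d_k=-\lambda_k$ for all $k$. This holds for $k=0$.

Suppose that $d_k=-\lambda_k$, $F_k=f_k$ and $F_{k+1}=f_k-p\lambda_k$ with $p\ge0$. Then $A_{k+1}=b(p):=2p/(2+p)$, and the printed formula gives

$$-d_{k+1}=\psi_k(p):=(1-b(p))(f_k-p\lambda_k)-p\lambda_k\,b(p)^2(f_k-p\lambda_k)^2 .$$

Since $\psi_0(0)=10$ and $\psi_0(\frac12)=-17$, there is $p_0\in(0,\frac12)$ with $\psi_0(p_0)=\lambda_1$. Then $f_1>5$. If $k\ge1$ and $p_0,\dots,p_{k-1}$ have been chosen, then

$$f_k>5-2\sum_{j\ge1}\lambda_j=\frac{25}{9}>2.$$

Thus $\psi_k(0)=f_k>\lambda_{k+1}$, while $\psi_k(2)\le0$ because $b(2)=1$. Hence there is $p_k\in(0,2)$ with $\psi_k(p_k)=\lambda_{k+1}$.

Define $F(x_k)=f_k$ and $F(\bar x)=\lim_k f_k$. Interpolate linearly on each interval $[x_{k+1},x_k]$, and extend continuously with slope one outside $[\bar x,0]$. Then $F$ is increasing, has Lipschitz constant at most $2$, and has a zero to the left of $\bar x$. Moreover,

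$$\varphi(x_k,-\lambda_k,1)=f_{k+1}\lambda_k(1-\sigma\lambda_k)>0,$$

so the unit step is always accepted. In one dimension, (2.3) reduces to $x_{k+1}=z_k$. By induction, the method generates exactly the points $x_k$, and $F_k=f_k>2$ for all $k$. □

## 5. Conclusion

We have proved that the method of [4], with the exponent in its third direction corrected, converges for every continuous monotone mapping on $\mathbb R^n$ that has a zero. The projection forces consecutive iterates together. Near an accumulation point that is not a solution, this would turn the search direction into the negative residual. A fixed trial step would then pass the line search and keep consecutive iterates apart, which is impossible.
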